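# A short proof of the negative border bound for truncated inclusion-exclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The frequent sets of a 0/1 table can stand in for the table when the frequency of a disjunction of columns is estimated: one evaluates the inclusion-exclusion formula and leaves out the infrequent terms. Mannila and Toivonen (1996) stated that the resulting error is at most $\max\{2^{K-2}/K,1\}$ times the total frequency of the $K\ge 1$ minimal infrequent sets within the disjunction, and that it is zero if there are no such sets.

We prove this theorem, with the same constant, for every finite nonempty table and every threshold in $[0,1]$. The proof looks at one row at a time and removes the minimal infrequent sets one by one. Each removal replaces a function by a difference of two of its values, and this alone gives the bound.

## Introduction

A search for association rules leaves behind the frequencies of all frequent sets and of the minimal infrequent sets, which form the negative border. Mannila and Toivonen (1996) proposed reusing these numbers to answer other queries without reading the data again. Their main result, Theorem 5 of their paper, bounds the error made on a disjunction by a quantity computed from the negative border. Their extended abstract does not include a proof.

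In this paper we give a short and self-contained one. The error made on a row is obtained from the indicator function of a single set by taking one difference for each relevant border set. The first two differences keep the values within $[-1,1]$, and each later one at most doubles the largest absolute value. This is where the factor $2^{K-2}$ comes from. The only outside fact needed is the binomial theorem.

The recurrence behind these differences is not new. It is a form of the rule of Bayer and Stillman (1992) for Hilbert series, which Roune and Sáenz-de-Cabezón (2013) adapted to Euler characteristics. Our contribution is to observe that it yields the error bound directly.

We first fix the notation and then prove the theorem. Finally, we compare the proof with the one that can be assembled from known results on simplicial complexes.

## Frequent sets and their border

In this section we recall the definitions, in the notation of (Mannila & Toivonen 1996).

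Let $r$ be a finite nonempty table with 0/1 entries over a finite set $R$ of attributes, and let $\sigma\in[0,1]$. For $X\subseteq R$, write $a(X)$ for the fraction of rows that are 1 on all of $X$, and $o(X)$ for the fraction that are 1 somewhere on $X$. The set $X$ is *frequent* if $a(X)\ge\sigma$. The collection $Fr$ of frequent sets contains $\emptyset$ and is closed under taking subsets.

The *negative border* $Bd^-$ is the collection of inclusion-minimal infrequent sets. Thus a set is frequent exactly when it contains no member of $Bd^-$.

**Example 1** Let $R=\{A_1,A_2,A_3\}$, let the rows be $100$, $010$, $001$ and $111$, and let $\sigma=1/2$. The frequent sets are $\emptyset$ and the three singletons. The negative border consists of the three pairs, each of frequency $1/4$. □

## Truncated inclusion-exclusion

In this section we state and prove the bound. For $W\subseteq R$, the estimate of $o(W)$ and its error are

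$$\bar o(W)=\sum_{\emptyset\ne X\subseteq W,\ X\in Fr}(-1)^{|X|+1}a(X),\qquad e(W)=|o(W)-\bar o(W)|.$$

Linial and Nisan (1990) studied the approximation of a union when all intersections up to a given order are known. For general families of known intersections, finding the best possible interval for the union is NP-hard (Kaski, Mannila, & Mohapatra 2026).

The closest work on $e(W)$ itself is by Seppänen and Mannila (2006), who report an attainable bound that improves on the earlier one. As we recall it, their analysis also splits the error according to the patterns of ones in the rows. Its coefficients are binomial coefficients in the number of attributes, whereas the constant below depends only on the number of border sets. We have not been able to check this recollection against their full text, and we use none of their results.

**Theorem 2** (Mannila & Toivonen 1996, Theorem 5) Let $W\subseteq R$, let $\mathcal K$ be the collection of members of $Bd^-$ contained in $W$, and let $K=|\mathcal K|$. If $K=0$, then $e(W)=0$. If $K\ge1$, then with $C=\max\{2^{K-2}/K,\,1\}$ we have

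$$e(W)\le C\sum_{Y\in\mathcal K}a(Y).$$

**Proof** Put $C=1$ if $K=0$, so that both claims become the displayed inequality.

Fix a row. Let $T$ be the set of attributes of $W$ on which it is 1, and let $Y_1,\dots,Y_k$ be the members of $\mathcal K$ contained in $T$. Define the error $d$ of the row by $d=0$ if $T=\emptyset$, and otherwise by

$$d=1-\sum_{\emptyset\ne X\subseteq T,\ X\in Fr}(-1)^{|X|+1}=\sum_{X\subseteq T,\ X\in Fr}(-1)^{|X|}.$$

Over all rows, the average of $d$ is $o(W)-\bar o(W)$, and the average of $k$ is $\sum_{Y\in\mathcal K}a(Y)$. So it suffices to prove $|d|\le Ck$, and we may assume $T\ne\emptyset$.

For $U\subseteq T$ and $0\le j\le k$, let

$$h_j(U)=\sum_{\substack{U\subseteq X\subseteq T\\ X\text{ contains none of }Y_1,\dots,Y_j}}(-1)^{|T\setminus X|}.$$

Then $|d|=|h_k(\emptyset)|$. For $j\ge1$, passing from $h_{j-1}(U)$ to $h_j(U)$ discards exactly the terms with $Y_j\subseteq X$, so

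$$h_j(U)=h_{j-1}(U)-h_{j-1}(U\cup Y_j).\tag{1}$$

By the binomial theorem, $h_0(U)$ is 1 if $U=T$ and 0 otherwise. In particular, $d=0$ if $k=0$.

Since $h_0$ is nondecreasing under inclusion, (1) shows that $h_1$ has values in $\{-1,0\}$. Hence $h_2$ has values in $\{-1,0,1\}$, and each further use of (1) at most doubles the largest absolute value. Thus for $k\ge1$,

$$|d|\le\max\{2^{k-2},1\}\le Ck.$$

The last inequality holds because $C\ge 1$, $k\le K$, and $2^{k-2}/k$ is nondecreasing in $k\ge1$ (consecutive terms have ratio $2k/(k+1)\ge1$). □

**Example 3** Take $W=R$ in Example 1. The first three rows have $k=0$ and make no error. For the row $111$ we have $k=3$, and the values $h_0(\emptyset),\dots,h_3(\emptyset)$ are $0,0,1,2$. So the estimate $|d|\le 2^{k-2}$ is attained on this row. Altogether $o(W)=1$ and $\bar o(W)=3/2$, which gives $e(W)=1/2$ against the bound $3/4$. □

The version of the bound that uses only the threshold follows at once.

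**Corollary 4** (Mannila & Toivonen 1996, Corollary 9) With $W$ and $K$ as in Theorem 2, we have $e(W)\le\max\{2^{K-2},K\}\,\sigma$.

**Proof** For $K=0$ the error is zero. Otherwise each of the $K$ terms $a(Y)$ is less than $\sigma$, and $CK=\max\{2^{K-2},K\}$. □

## Connections to Euler characteristics

In this section we compare the proof with what the literature offers. Nothing here is needed for Theorem 2.

For a row with $T\ne\emptyset$, the frequent subsets of $T$ form a simplicial complex whose minimal non-faces are $Y_1,\dots,Y_k$. Up to sign, $d$ is its reduced Euler characteristic. In this language, (1) is the splitting rule in equation (4) of (Roune & Sáenz-de-Cabezón 2013). They use it as an algorithm, with two minimal non-faces as one of the base cases.

The shortest other proof we can assemble from published results makes the same reduction to rows and then takes two steps. The first is the formula

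$$d=(-1)^{|T|}\sum_{\substack{S\subseteq\{1,\dots,k\}\\ \bigcup_{i\in S}Y_i=T}}(-1)^{|S|}.\tag{2}$$

Marietti and Testa (2007) obtain it from the Taylor resolution, and Adamaszek (2013) obtains it by inclusion-exclusion over the subfamilies of minimal non-faces.

Counting the terms of each sign in (2) gives only $|d|\le2^{k-1}$, so a second step must find cancellation among the covers of $T$. One can pair the covers that differ in one fixed index and count the survivors by parity. Alternatively, one can apply the extremal theorem of Grabisch and Miranda (2015) on Möbius inverses of monotone set functions. The latter gives $|d|\le\binom{k-1}{\lfloor (k-1)/2\rfloor}$, which is better than $2^{k-2}$ for $k\ge4$.

Our proof needs neither step. Expanding (1) completely would reproduce (2), but the bound is read off without expanding it. There is no sum over subfamilies of the border, no exchange of such a sum with the sum over $X$, and no counting of covers. The factor of two is saved by the observation that $h_1$ has constant sign.

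## Conclusions

We have proved the error bound of Mannila and Toivonen in full from a single recurrence. The proof of Theorem 2 uses only that $Fr$ contains $\emptyset$ and is closed under subsets. The theorem therefore holds for any stored collection with these two properties, with the minimal sets outside it as the border.

A natural further question is whether the same recurrence gives equally simple bounds for boolean queries other than disjunctions.
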